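\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\PT}{\mathcal{P}(\Theta)}

\title{\bf A short proof of full weak support for\\ thinned dependent Dirichlet processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of D'Angelo, Nipoti and Ongaro that the thinned dependent Dirichlet process has full weak support. For fixed thinning sequences, the inequalities defining a weak neighborhood describe an open set of stick-breaking variables and atoms. This set has positive probability as soon as it contains one point, and a point is obtained by cutting each stick into equal pieces. The argument requires no partition of the sample space, no estimate of the residual mass, and no earlier support theorem. It also applies to any finite number of groups under a weaker condition on the thinning prior. In a separate result we show that, on an infinite sample space, the weaker condition is necessary. For two groups, it states that the number of non-shared atoms is not almost surely bounded by a constant.
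\end{abstract}

\section{Introduction}

Since \citet{Fer73}, a large support has been regarded as a basic requirement for a nonparametric prior. For a single random probability measure the question is well understood. \citet{Hjo00} treats priors that extend the stick-breaking construction of the Dirichlet process \citep{Set94}. \citet{Bis14} show that a proper species sampling prior has full support exactly when its largest weight is arbitrarily small with positive probability, and \citet{Gil26} give conditions for Markov stick-breaking variables. For the dependent Dirichlet process (DDP) of \citet{Mac00}, sufficient conditions are due to \citet{Bar12} and, on Polish spaces, to \citet{Itu24}. When the atoms are common to all groups, these conditions require the vector of group-specific stick-breaking variables to have full support on the unit cube.

The thinned-DDP of \citet{DNO25} does not meet this requirement, because each group either uses a common beta variable or replaces it by zero. With two groups, the resulting pair is confined to the diagonal and two sides of the unit square. The main structural result of that paper, its Proposition~4, is that the process has full weak support nonetheless. The proof given there first uses a criterion of \citet{Bar12} to pass to finite partitions of the sample space. It then controls the leading weights through a bijection between a cube and a simplex, combines the groups by conditional independence, and bounds the mass of all remaining atoms.

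We give a proof in which none of these four steps is needed. Weak neighborhoods can be described by strict lower bounds alone, and a strict lower bound on a series of non-negative continuous functions is an open condition. The theorem thus reduces to writing down one deterministic configuration. From \citet{DNO25} we keep the idea of serving the groups with consecutive blocks of atoms, which is built into their hypothesis. Approximating the target by a finitely supported measure is a standard device for a single prior \citep[Chapter~3]{Gho17}, and continuity of a discrete measure in its weights is also familiar; see, for example, \citet{Gil20}.

Section~\ref{sec:support} recalls the process and states the support theorem. Section~\ref{sec:priors} identifies the thinning priors for which its conclusion holds and discusses two examples. The proofs are collected in the Supplementary Material, where Section~\ref{app:main} contains the new proof and makes no use of Section~\ref{sec:priors}.

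\section{Weak support of the thinned-DDP}\label{sec:support}

Let $\Theta$ be a separable metric space, for instance any subset of $\mathbb{R}^q$, and write $\PT$ for its Borel probability measures. Given $\alpha>0$ and $P_0\in\PT$, take mutually independent variables $v_j\sim\mathrm{Beta}(1,\alpha)$ and $\theta_j\sim P_0$, for $j\geq1$. Each group $g=1,\ldots,G$ has a binary thinning sequence $\{\ell_{j,g}\}_{j\geq1}$ with infinitely many ones. The collection $\ell_{1:G}$ of these sequences may be random, and is always assumed independent of $\{(v_j,\theta_j)\}_{j\geq1}$.

\begin{definition}[\citealp{DNO25}]
We write $p_{1:G}\sim\text{thinned-DDP}(\alpha,P_0,\ell_{1:G})$ for the vector with components
\begin{equation}\label{eq:def}
p_g=\sum_{j\geq1}\omega_{j,g}\,\delta_{\theta_j},
\qquad
\omega_{j,g}=v_j\ell_{j,g}\prod_{h<j}(1-v_h\ell_{h,g}).
\end{equation}
\end{definition}

The product in \eqref{eq:def} equals $1-\sum_{h<j}\omega_{h,g}$, the length of stick left to group $g$ before step $j$. It tends to zero almost surely, as infinitely many of its factors are below $1/2$, so each $p_g$ is a probability measure.

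We equip $\PT^G$ with the product of the weak topologies and write $\mu(f)=\int f\,\mathrm{d}\mu$. A base of open neighborhoods of $Q_{1:G}\in\PT^G$ is given by the sets
\begin{equation}\label{eq:V}
V=\big\{\mu_{1:G}:\ \mu_g(f)>Q_g(f)-\epsilon\ \text{ for all } f\in F,\ g=1,\ldots,G\big\},
\end{equation}
where $\epsilon>0$ and $F$ is a finite family of continuous functions from $\Theta$ to $[0,1]$. Indeed, a bounded continuous function can be shifted and scaled into $[0,1]$, and an upper bound on $\mu(f)$ is a lower bound on $\mu(1-f)$. The process has \emph{full weak support} if no proper closed subset of $\PT^G$ has probability one or, equivalently, if every set \eqref{eq:V} has positive probability. The following is Proposition~4 of \citet{DNO25}, stated there for $\Theta\subseteq\mathbb{R}^q$.

\begin{prop}\label{prop:main}
Let $p_{1:2}\sim\text{thinned-DDP}(\alpha,P_0,\ell_{1:2})$, where $P_0$ has support $\Theta$. If, for every $k\geq1$, the set
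\begin{equation*}
\Omega_k=\big\{\ell_{1:2}:\ (\ell_{j,1},\ell_{j,2})=(1,0)\text{ for } j\leq k,\ \ \ell_{j,2}=1\text{ for } k<j\leq2k\big\}
\end{equation*}
has positive prior probability, then $p_{1:2}$ has full weak support.
\end{prop}

The hypothesis has a direct interpretation. Breaking off, in turn, the fractions
\begin{equation}\label{eq:equal}
\frac1k,\ \frac1{k-1},\ \ldots,\ \frac12,\ 1
\end{equation}
of what remains cuts a unit stick into $k$ pieces of length $1/k$ and leaves nothing. On $\Omega_k$, the first group can be cut in this way while the second waits, and the second can be cut afterwards. Formula~\eqref{eq:def} can therefore reproduce any pair of empirical measures on $k$ points exactly.

\section{Thinning priors with full weak support}\label{sec:priors}

The two blocks in $\Omega_k$ need not be adjacent, or even consist of consecutive indices, since an unwanted atom is switched off in all groups by setting $v_j=0$. This suggests the following condition.

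\begin{definition}
We let $S_k$ be the set of those $\ell_{1:G}$ for which there are an ordering $g_1,\ldots,g_G$ of the groups and sets $J_1,\ldots,J_G$ of $k$ indices each, with $\max J_r<\min J_{r+1}$ for $r<G$, such that, for every $r$ and every $j\in J_r$,
\begin{equation*}
\ell_{j,g_r}=1\qquad\text{and}\qquad \ell_{j,g_s}=0\ \text{ for all } s>r.
\end{equation*}
\end{definition}

In words, each group in turn retains $k$ atoms that the groups still waiting discard. For $G=2$ we have $\Omega_k\subseteq S_k$. The next result shows that this is exactly what full support requires.

\begin{prop}\label{prop:iff}
Let $p_{1:G}\sim\text{thinned-DDP}(\alpha,P_0,\ell_{1:G})$, where $P_0$ has support $\Theta$. If $\Pr(\ell_{1:G}\in S_k)>0$ for every $k\geq1$, then $p_{1:G}$ has full weak support. If $\Theta$ is infinite, the converse also holds.
\end{prop}

For two groups the condition involves only $D=\sum_{j\geq1}|\ell_{j,1}-\ell_{j,2}|$, the possibly infinite number of atoms retained by exactly one group.

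\begin{cor}\label{cor:two}
If $\Theta$ is infinite and $P_0$ has support $\Theta$, then $p_{1:2}\sim\text{thinned-DDP}(\alpha,P_0,\ell_{1:2})$ has full weak support if and only if $\Pr(D\geq m)>0$ for every $m\geq1$.
\end{cor}

In particular, the thinning need not be random. If the first group retains every atom and the second discards only those with indices $2,4,8,\ldots$, the support is full, although these sequences belong to no $\Omega_k$.

\subsection{Bernoulli thinning}

Suppose that the $\ell_{j,g}$ are independent Bernoulli variables with means $\pi_g\in(0,1)$. Almost surely, each group is the only one to retain $\theta_j$ for infinitely many $j$, so $\ell_{1:G}$ lies in every $S_k$. By Proposition~\ref{prop:iff}, when $P_0$ has support $\Theta$ the process has full weak support both marginally and conditionally on almost every realization of the thinning sequences.

\subsection{Eventually single-atom Poisson thinning}

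Suppose instead that $\ell_{j,g}=1$ exactly when $j\geq u_g$, where the $u_g-1$ are independent Poisson variables with positive means. The event that $u_g=(g-1)k+1$ for all $g$ has positive probability and implies $\ell_{1:G}\in S_k$, so the marginal support is again full. Here the prior on the sequences is essential: for two groups and fixed $u_1,u_2$ we have $D=|u_2-u_1|<\infty$, and by Corollary~\ref{cor:two} the conditional support is not full when $\Theta$ is infinite.

\begin{thebibliography}{99}

\bibitem[Barrientos et~al.(2012)]{Bar12}
Barrientos, A.~F., Jara, A. \& Quintana, F.~A. (2012), `On the support of MacEachern's dependent Dirichlet processes and extensions', \emph{Bayesian Analysis} \textbf{7}, 277--310.

\bibitem[Bissiri \& Ongaro(2014)]{Bis14}
Bissiri, P.~G. \& Ongaro, A. (2014), `On the topological support of species sampling priors', \emph{Electronic Journal of Statistics} \textbf{8}, 861--882.

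\bibitem[D'Angelo et~al.(2025)]{DNO25}
D'Angelo, L., Nipoti, B. \& Ongaro, A. (2025), `Dependent Dirichlet processes via thinning', arXiv:2506.18223.

\bibitem[Dubins \& Spanier(1961)]{Dub61}
Dubins, L.~E. \& Spanier, E.~H. (1961), `How to cut a cake fairly', \emph{American Mathematical Monthly} \textbf{68}, 1--17.

\bibitem[Ferguson(1973)]{Fer73}
Ferguson, T.~S. (1973), `A Bayesian analysis of some nonparametric problems', \emph{Annals of Statistics} \textbf{1}, 209--230.

\bibitem[Ghosal \& van~der Vaart(2017)]{Gho17}
Ghosal, S. \& van~der Vaart, A. (2017), \emph{Fundamentals of Nonparametric Bayesian Inference}, Cambridge University Press.

\bibitem[Gil-Leyva et~al.(2026)]{Gil26}
Gil-Leyva, M.~F., Lijoi, A., Mena, R.~H. \& Pr\"unster, I. (2026), `Markov stick-breaking processes', arXiv:2601.16561.

\bibitem[Gil-Leyva et~al.(2020)]{Gil20}
Gil-Leyva, M.~F., Mena, R.~H. \& Nicoleris, T. (2020), `Beta-Binomial stick-breaking non-parametric prior', \emph{Electronic Journal of Statistics} \textbf{14}, 1479--1507.

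\bibitem[Hjort(2000)]{Hjo00}
Hjort, N.~L. (2000), `Bayesian analysis for a generalised Dirichlet process prior', University of Oslo. Available as arXiv:2604.17160.

\bibitem[Iturriaga et~al.(2024)]{Itu24}
Iturriaga, A., Sing~Long, C.~A. \& Jara, A. (2024), `On dependent Dirichlet processes for general Polish spaces', \emph{Electronic Journal of Statistics} \textbf{18}, 2064--2134.

\bibitem[MacEachern(2000)]{Mac00}
MacEachern, S.~N. (2000), `Dependent Dirichlet processes', Technical report, The Ohio State University.

\bibitem[Sethuraman(1994)]{Set94}
Sethuraman, J. (1994), `A constructive definition of Dirichlet priors', \emph{Statistica Sinica} \textbf{4}, 639--650.

\end{thebibliography}

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proof of the result in Section~\ref{sec:support}}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

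Fix a neighborhood $V$ of $Q_{1:2}$ as in \eqref{eq:V}. The law of large numbers, applied to independent draws from each $Q_g$ and to the finitely many $f\in F$, gives an integer $k$ and points $x_{i,g}\in\Theta$ such that the pair of measures $\hat Q_g=k^{-1}\sum_{i=1}^k\delta_{x_{i,g}}$ lies in $V$.

Fix $\ell_{1:2}\in\Omega_k$, and let $O$ be the set of sequences $\{(v_j,\theta_j)\}_{j\geq1}$ in the product space $([0,1]\times\Theta)^{\mathbb{N}}$ that satisfy the finitely many inequalities
\begin{equation*}
\sum_{j\geq1}\omega_{j,g}\,f(\theta_j)>Q_g(f)-\epsilon,\qquad f\in F,\quad g=1,2.
\end{equation*}

\emph{The set $O$ is open.} A series of non-negative terms exceeds a given number if and only if one of its partial sums does, and the partial sums are continuous.

\emph{The set $O$ is not empty.} For $i=1,\ldots,k$ take
\begin{equation*}
v_i=v_{k+i}=\frac{1}{k-i+1},\qquad \theta_i=x_{i,1},\qquad \theta_{k+i}=x_{i,2},
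\end{equation*}
and choose the other coordinates arbitrarily. As in \eqref{eq:equal}, the first group gives weight $1/k$ to each of $\theta_1,\ldots,\theta_k$ and then has no stick left. The second group skips these atoms and does the same with $\theta_{k+1},\ldots,\theta_{2k}$. Thus \eqref{eq:def} yields $(\hat Q_1,\hat Q_2)\in V$.

It follows that $O$ contains a cylinder that restricts finitely many coordinates to non-empty relatively open subsets of $[0,1]$ or $\Theta$. This cylinder has positive probability, because the coordinates are independent and both $\mathrm{Beta}(1,\alpha)$ and $P_0$ have full support. As the thinning sequences are independent of these coordinates, $\Pr(p_{1:2}\in V\mid\ell_{1:2})>0$ for every $\ell_{1:2}\in\Omega_k$. Integrating over $\Omega_k$, which has positive probability, gives $\Pr(p_{1:2}\in V)>0$. \qed

\section{Proofs of the results in Section~\ref{sec:priors}}

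\subsection{Proof of Proposition~\ref{prop:iff}}

\emph{Sufficiency.} We repeat Section~\ref{app:main} with $G$ groups and with $S_k$ in place of $\Omega_k$; only the point of $O$ changes. Set $v_j=0$ outside $J_1\cup\cdots\cup J_G$ and, if $j$ is the $i$th smallest element of $J_r$, set $v_j=1/(k-i+1)$ and $\theta_j=x_{i,g_r}$. Group $g_r$ reaches $J_r$ with its stick intact and divides it equally over $J_r$. Hence \eqref{eq:def} yields $p_g=\hat Q_g$ for every $g$.

\medskip
\noindent\emph{Necessity.} Suppose that $\Theta$ is infinite and the support is full. Fix $k$, let $c=1/(2G+1)$, and take $N$ so large that $\eta=2/(N+1)$ satisfies $(k+G/c)\eta\leq c$. In particular, $\eta\leq c$. Choose pairwise disjoint open balls $B_{i,g}$, for $i\leq N$ and $g\leq G$, and let $U_g=\bigcup_iB_{i,g}$.

The conditions $\mu_g(B_{i,g})>1/(N+1)$, for all $i$ and $g$, define an open subset of $\PT^G$ by the portmanteau theorem. It contains the vector of uniform distributions on the centers, so $p_{1:G}$ belongs to it with positive probability. Since any point lies outside at least $N-1$ of the balls forming $U_g$, on this event
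\begin{equation}\label{eq:small}
p_g(\Theta\setminus U_g)<\eta\qquad\text{and}\qquad\omega_{j,g}<\eta\qquad\text{for all } j,g.
\end{equation}
That full support forces small weights is the observation of \citet{Bis14} for one group. It remains to show that \eqref{eq:small} implies $\ell_{1:G}\in S_k$.

We order the groups by the moving-knife procedure of \citet{Dub61}. Let $t_0=0$. At step $r=1,\ldots,G$, let $t_r$ be the least index such that some group not yet selected has total weight at least $c$ on $I_r=\{t_{r-1}+1,\ldots,t_r\}$, and select one such group as $g_r$. By minimality and \eqref{eq:small}, a group available at step $r$ has weight less than $c+\eta\leq2c$ on each of $I_1,\ldots,I_r$. After $t_r$ it therefore has more than $1-2Gc=c$ of its stick left. This ensures that the next step can be carried out, and it gives
\begin{equation}\label{eq:compare}
\omega_{j,g_s}\geq c\,v_j\geq c\,\omega_{j,g_r}\qquad\text{whenever } j\in I_r,\ s>r,\ \ell_{j,g_s}=1.
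\end{equation}

Now delete from $I_r$ the indices with $\theta_j\notin U_{g_r}$, which costs group $g_r$ a weight less than $\eta$. Then, for each $s>r$, delete the remaining indices with $\ell_{j,g_s}=1$. By \eqref{eq:compare} and \eqref{eq:small}, this costs group $g_r$ at most $p_{g_s}(U_{g_r})/c<\eta/c$ for each $s$. The surviving indices carry a weight greater than $c-G\eta/c\geq k\eta$. Each weight is below $\eta$, so at least $k$ survivors have $\omega_{j,g_r}>0$, and hence $\ell_{j,g_r}=1$. Taking $k$ of them as $J_r$, for each $r$, shows that $\ell_{1:G}\in S_k$. \qed

\subsection{Proof of Corollary~\ref{cor:two}}

If $\ell_{1:2}\in S_k$, the two sequences differ on $J_1$, so $D\geq k$. Conversely, if $D\geq2k-1$, some group $g_1$ retains $k$ atoms that the other group $g_2$ discards. Let $J_1$ consist of their indices, and let $J_2$ consist of any $k$ later indices retained by $g_2$, which exist because its sequence has infinitely many ones. Thus $\{D\geq2k-1\}\subseteq S_k\subseteq\{D\geq k\}$, and Proposition~\ref{prop:iff} applies. \qed

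\end{document}
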